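\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}_\star}
\newcommand{\PP}{\mathbb{P}_\star}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tod}{\xrightarrow{\ \mathcal{D}\ }}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Bayesian model comparison with the Hyv\"arinen score:\\ limit laws without posterior concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The prequential Hyv\"arinen score compares Bayesian models whose priors may be vague or improper. Shao, Jacob, Ding and Tarokh proved that, for i.i.d.\ data, the score per observation converges almost surely. They assume that the posterior concentrates at a point, which can fail in a misspecified model. We remove this assumption and allow multivariate observations and infinite-dimensional parameters. Under standard conditions on the likelihood and the prior, the score per observation converges in distribution to a time average along the maximizer of a Brownian motion indexed by the Kullback--Leibler minimizers. Its almost sure limit points fill the whole interval spanned by the expected scores of these minimizers. Hence it converges almost surely if and only if these expected scores are all equal. In that case, for finitely many regular minimizers, we also find the limit law of the fluctuations. It is Normal for one minimizer, which gives confidence intervals for model comparison. For several minimizers it involves Brownian local times. We illustrate the results with Normal models and Dirichlet process mixtures.
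\end{abstract}

\section{Introduction}

\subsection{Bayesian model comparison under misspecification}

A Bayes factor can be given almost any value by making a prior sufficiently vague. Dawid and Musio (2015) proposed to avoid this by scoring predictions with the rule of Hyv\"arinen (2005),
\[
\HH(y,p)=2\Delta_y\log p(y)+\|\nabla_y\log p(y)\|^2,
\]
which ignores the normalizing constant of $p$. A model $M$ receives the \emph{H-score}
\[
\HH_T(M)=\sum_{t=1}^T\HH\big(Y_t,p_M(\cdot\,|\,Y_{1:t-1})\big).
\]
The model $M_1$ is preferred to $M_2$ when the \emph{H-factor} $\HH_T(M_2)-\HH_T(M_1)$ is positive.

The main theoretical support for this procedure is Theorem 1 of Shao et al.\ (2019). For univariate i.i.d.\ observations and possibly misspecified parametric models, it states that
\begin{equation}\label{eq:shao}
\frac{\HH_T(M_2)-\HH_T(M_1)}{T}\longrightarrow
\E\HH(Y,p_{2,\theta_2^\star})-\E\HH(Y,p_{1,\theta_1^\star})
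\quad\text{almost surely.}
\end{equation}
The theorem assumes that the posterior of $M_j$ concentrates at a point $\theta_j^\star$. It also requires Lipschitz and moment bounds that hold uniformly along the observed sequence. It gives no rate, and its authors raise central limit theorems and confidence intervals as an open question.

Concentration at a point is a real restriction. Berk (1966) showed that a misspecified posterior approaches the \emph{set} of Kullback--Leibler minimizers, and that it need not converge on this set. The rate of the Bayes factor is unaffected, because all minimizers have the same expected logarithmic score. They need not have the same expected Hyv\"arinen score.

We determine the behavior of the H-score in this generality. Theorem \ref{thm:first} proves \eqref{eq:shao}, under first moment conditions, whenever the expected Hyv\"arinen score is constant on each set of minimizers. When it is not constant, the theorem shows that the rescaled H-score does not converge, and it identifies the limit law and the exact set of limit points. Theorem \ref{thm:second} gives the error in \eqref{eq:shao} at the scale $T^{-1/2}$, for one or finitely many minimizers. Its simplest case answers the question about confidence intervals.

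Several earlier works are close to ours. Yang and Zhu (2018) and Huggins and Miller (2023) find the limit law of the posterior probabilities of finitely many equally wrong models. Mildner (2026) studies concentration of Gibbs posteriors when there are many minimizers. These results concern the posterior itself, whereas the H-score accumulates along the whole sequence of posteriors. Jewson and Rossell (2022) prove consistency for a different criterion, which is built on the Hyv\"arinen score but is not prequential. For leave-one-out Bregman scores, Choi et al.\ (2026) prove consistency and Kepplinger et al.\ (2027) prove Gaussian limits, both with a unique optimal parameter. West (1996) obtained Normal limits for the accumulated loss of plug-in forecasts, and the variance in our Corollary \ref{cor:clt} has the form he found for recursive estimation. Our proofs borrow the mixability gap from online learning (de Rooij et al., 2014; Gr\"unwald and van Ommen, 2017). They also extend, to perturbed walks, the classical convergence of additive functionals of a random walk to local time (Borodin and Ibragimov, 1995).

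Section \ref{sec:first} treats the H-score at order $T$, and Section \ref{sec:second} treats it at order $\sqrt T$. Each ends with examples. Section \ref{sec:disc} lists what remains open. All proofs are in the supplement that follows the references.

\subsection{Terminology and notation}

The observations $Y,Y_1,Y_2,\dots$ are i.i.d.\ with a positive density $p_\star$ on a connected open set $\mathbb Y\subseteq\R^{d_y}$. Probabilities and expectations under $p_\star$ are written $\PP$ and $\E$. A model consists of a metric space $\TT$, a $\sigma$-finite Borel prior $\Pi$, and jointly measurable probability densities $p_\theta$ on $\mathbb Y$, each positive and twice differentiable. The posterior $\Pi_t$ given $Y_{1:t}$ is assumed proper for $t\ge1$. The model index $j\in\{1,2\}$ is omitted when possible. We put
\[
\ell_\theta=\log p_\theta,\qquad s_\theta=\nabla_y\ell_\theta,\qquad
H_\theta=\HH(\cdot,p_\theta),\qquad G_\theta=1+|H_\theta|+\|s_\theta\|^2,
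\]
and
\[
L(\theta)=\E\ell_\theta(Y),\qquad h(\theta)=\E H_\theta(Y).
\]
When integration by parts is valid, $h(\theta)-\E\HH(Y,p_\star)$ is the Fisher divergence $\E\|s_\theta(Y)-\nabla\log p_\star(Y)\|^2$, denoted $D_\HH$ by Shao et al.\ (2019).

For a probability measure $\pi$ on $\TT$, we write $\pi[\cdot]$ for integration over $\theta$, and
\[
\V_\pi[s(y)]=\pi[\|s(y)\|^2]-\|\pi[s(y)]\|^2,\qquad
\Psi(\pi,y)=\pi[H(y)]+\V_\pi[s(y)].
\]
For a function $f$ on $\mathbb Y$, let $S_t(f)=\sum_{n\le t}\{f(Y_n)-\E f\}$. The Brownian limit of these sums is the centered Gaussian process $W_u(f)$, for $u\in[0,1]$ and $f\in L^2(p_\star)$, with covariance $\min(u,u')\Cov_\star(f,f')$. The same $W$ is used for both models.

\section{H-score without posterior concentration}\label{sec:first}

\subsection{Limit of the rescaled H-score}

Given the compact set $K$ of the theorem below, define
\[
L^\star=\max_K L,\qquad \TT^\star=\{\theta\in K:L(\theta)=L^\star\},\qquad
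h^-=\min_{\TT^\star}h,\qquad h^+=\max_{\TT^\star}h .
\]
Thus $\TT^\star$ is the set of Kullback--Leibler minimizers. It may be uncountable.

\begin{theorem}\label{thm:first}
Suppose that each of $M_1$ and $M_2$ satisfies the following conditions.
\begin{enumerate}[label=(\alph*)]
\item Almost surely, $\HH(Y_t,p(\cdot\,|\,Y_{1:t-1}))=\Psi(\Pi_t,Y_t)$ for all $t$, with finite terms.
\item There is a nonempty compact $K\subseteq\TT$ with $\Pi(K)<\infty$, whose nonempty relatively open subsets have positive prior mass. For every $y$, the map $\theta\mapsto(\ell_\theta,s_\theta,H_\theta)(y)$ is continuous on $K$, and $\E\sup_K(|\ell_\theta(Y)|+G_\theta(Y))<\infty$.
\item Almost surely, $R_T:=\sum_{t\le T}\int_{\TT\setminus K}G_\theta(Y_t)\,\Pi_t(d\theta)=o(T)$.
\end{enumerate}
Then, for each model, almost surely,
\begin{equation}\label{eq:bounds}
h^-\le\liminf_{T\to\infty}\frac{\HH_T(M)}T\le\limsup_{T\to\infty}\frac{\HH_T(M)}T\le h^+ .
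\end{equation}
Suppose that both models also satisfy the following conditions.
\begin{enumerate}[label=(\alph*),resume]
\item The random function $\theta\mapsto\ell_\theta(Y)-L(\theta)$ satisfies the central limit theorem in $C(K)$.
\item For every neighborhood $U$ of every point of $\TT^\star$,
\[
\epsilon\log\Pi(\theta\in U\cap K:L(\theta)\ge L^\star-\epsilon)\to0\quad\text{as }\epsilon\downarrow0 .
\]
\end{enumerate}
Let $\vartheta_{j,u}$ maximize $\theta\mapsto W_u(\ell_{j,\theta})$ over $\TT_j^\star$. For each $u>0$, all maximizers almost surely have the same density. Moreover:
\begin{enumerate}[label=(\roman*)]
\item Jointly for $j=1,2$,
\begin{equation}\label{eq:law}
\frac{\HH_T(M_j)}T\tod A_j:=\int_0^1h_j(\vartheta_{j,u})\,du .
\end{equation}
\item The law of $A_j$ has support $[h_j^-,h_j^+]$. Almost surely, the set of limit points of $\HH_T(M_j)/T$ is exactly this interval.
\item Let $\delta^-$ and $\delta^+$ be the essential infimum and supremum of $h_2(\vartheta_{2,1})-h_1(\vartheta_{1,1})$. The law of $A_2-A_1$ has support $[\delta^-,\delta^+]$. Almost surely, every point of this interval is a limit point of $\{\HH_T(M_2)-\HH_T(M_1)\}/T$.
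\end{enumerate}
\end{theorem}

Condition (a) is the identity of Dawid and Musio (2015), and is equation (5) of Shao et al.\ (2019). It holds whenever the predictive density can be differentiated twice under the integral sign. Condition (b) asks only for continuity and first moments. Condition (c) is void when $K=\TT$, and Section \ref{sec:tails} verifies it in other cases. If $K$ is a compact neighborhood of their $\theta^\star$, the concentration and moment assumptions of Shao et al.\ imply (c), by H\"older's inequality. What we add to their setting is positivity of the densities, together with the continuity and integrability of the log-likelihood by which concentration is usually checked.

Conditions (d) and (e) are not needed for \eqref{eq:bounds}. For $K\subset\R^d$, condition (d) holds if $\ell_\theta(Y)$ is square integrable and Lipschitz in $\theta$ with a square integrable constant (van der Vaart, 1998, Example 19.7). Condition (e) then holds if balls of radius $r$ centered in $\TT^\star$ have prior mass in $K$ at least a power of $r$. No curvature of $L$ is required. Note that the limit \eqref{eq:law} does not otherwise depend on the prior.

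The theorem yields the exact condition under which the H-score has a deterministic rate.

\begin{corollary}\label{cor:iff}
Under (a)--(c), the convergence \eqref{eq:shao} holds whenever each $h_j$ is constant on $\TT_j^\star$, with any $\theta_j^\star\in\TT_j^\star$. Under (a)--(e), the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item $\HH_T(M)/T$ converges almost surely if and only if it converges in probability, and if and only if $h$ is constant on $\TT^\star$.
\item The H-factor divided by $T$ converges in probability if and only if $\delta^-=\delta^+$.
\item If $\delta^->0$, then $M_1$ is selected with probability tending to one. If $\delta^-<0<\delta^+$, then neither model is selected with probability tending to one, and almost surely the selected model changes infinitely often.
\end{enumerate}
\end{corollary}

\subsection{Unbounded parameter spaces and improper priors}\label{sec:tails}

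Condition (c) follows from a condition in the style of Wald (1949), which does not involve the posterior.

\begin{proposition}\label{prop:wald}
Assume (a) and (b). Suppose that, for some integer $n$ and all large integers $q$,
\[
\E\log\sup_{\theta\notin K}\prod_{t\le n}p_\theta(Y_t)<nL^\star,\qquad
\E\log^+\!\int_{\TT\setminus K}G_\theta(Y_q)\prod_{t\le q}p_\theta(Y_t)\,\Pi(d\theta)<\infty .
\]
Then $\sup_TR_T<\infty$ almost surely.
\end{proposition}

Take Normal data. In a Normal location model with a bounded prior density, possibly flat, both conditions hold with $n=1$ and $K$ large. Indeed, $\sup_{\theta\notin K}\ell_\theta(y)$ is bounded above and decreases to $-\infty$ as $K$ grows, and the integral is bounded. They also hold for the model $\N(0,\theta)$ with a scaled inverse chi square prior, since $\ell_\theta(y)\le-\log|y|$ and the prior has all negative moments. Theorem \ref{thm:first} therefore covers the Normal illustration of Shao et al.\ (2019, Section 2.3), which lies outside the assumptions of their theorem.

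\subsection{Illustration with Normal models and mixtures}

\paragraph{An infinite-dimensional model.} Consider a Dirichlet process mixture of Normal densities, with means and positive definite covariances ranging over a compact set. Let $K=\TT$ be the set of mixing measures carried by the support of the base measure, with the weak topology. Conditions (a)--(c) hold if $\E\|Y\|^2<\infty$, because $|\ell_\theta|+G_\theta\le C(1+\|y\|^2)$. The family of densities is convex and the logarithm is strictly concave, so all minimizers share one density. Hence $\HH_T(M)/T$ converges almost surely, whether or not the model is well-specified.

\paragraph{An arcsine law.} If $\TT^\star$ has two points with distinct densities, then $\vartheta_u$ is determined by the sign of a scalar Brownian motion. By L\'evy's arcsine law, the limit \eqref{eq:law} is distributed as $h^-+(h^+-h^-)\,\mathrm{Beta}(1/2,1/2)$. An example is the model $\N(0,\theta)$, $\theta\in\{1,2\}$, with data from $\N(0,2\log2)$. There $h^+-h^-=\frac32\log2-1>0$.

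\paragraph{A continuum of minimizers.} Let $p_\star=\N(0,\Sigma)$ with $\Sigma=\mathrm{diag}(1,1/4)$, and compare
\[
M_1:\ \N\big((3/2,0)^\top,\Sigma\big),\qquad\qquad
M_2:\ \N(\theta,\Sigma),\quad\theta^\top\Sigma^{-1}\theta\ge1 .
\]
The second model postulates a minimal effect size. Give it any bounded, continuous and positive prior density. Its minimizers form the ellipse $\theta^\top\Sigma^{-1}\theta=1$, and $h(\theta)=\theta^\top\Sigma^{-2}\theta-\operatorname{tr}\Sigma^{-1}$. We have $\vartheta_{2,u}=\Sigma^{1/2}B_u/\|B_u\|$ for a standard planar Brownian motion $B$, so that
\[
\frac{\HH_T(M_2)-\HH_T(M_1)}T\tod\int_0^1\frac{B_{u,1}^2+4B_{u,2}^2}{B_{u,1}^2+B_{u,2}^2}\,du-\frac94 .
\]
Almost surely, the limit points of the left side fill $[-5/4,\,7/4]$. The H-factor thus changes sign infinitely often, with swings of order $T$. By contrast, the log-Bayes factor favors $M_2$ at the deterministic rate $5T/8$.

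\section{Fluctuations of the H-score}\label{sec:second}

\subsection{Limit law at order $\sqrt T$}

We now suppose that the rate is deterministic, and study the next term.

\begin{theorem}\label{thm:second}
Suppose that each of $M_1$ and $M_2$ satisfies (a) and (b), that $\sup_TR_T<\infty$ almost surely, that $\E\sup_KG_\theta(Y)^2<\infty$, and that the following conditions hold.
\begin{enumerate}[label=(\alph*),start=6]
\item $\TT^\star=\{\theta_1,\dots,\theta_m\}$, the densities $p_{\theta_i}$ are distinct, and $h(\theta_i)=h^\star$ for all $i$.
\item Each $\theta_i$ has a neighborhood in $K$ that is a closed Euclidean ball centered at $\theta_i$, of some dimension $d_i\ge0$. On this ball the prior has a continuous positive density, and $\ell_\theta(y)$, $s_\theta(y)$, $H_\theta(y)$ are three times continuously differentiable in $\theta$. These functions and their derivatives in $\theta$ are bounded there by a function $g(y)$ with $\E g^{2+\eta}<\infty$ for some $\eta>0$. The matrix $J_i=-\nabla^2L(\theta_i)$ is positive definite.
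\end{enumerate}
Write $\ell_i,s_i,a_i$ for $\ell_\theta,s_\theta,H_\theta$ at $\theta_i$, and define
\[
b_i=\nabla h(\theta_i)^\top J_i^{-1}\nabla_\theta\ell_{\theta_i},\qquad
\kappa_{ik}=\E\big[(\ell_i-\ell_k)(a_i-a_k)+\|s_i-s_k\|^2\big],
\]
with $b_i=0$ if $d_i=0$. Let $\chi_i(u)=\one\{W_u(\ell_i)=\max_lW_u(\ell_l)\}$, and define the local times
\[
\Lambda^{ik}_u=\lim_{\epsilon\downarrow0}\frac1{2\epsilon}\int_0^u\one\{|W_v(\ell_i-\ell_k)|<\epsilon\}\,dv .
\]
Then, jointly for the two models,
\begin{equation}\label{eq:second}
\frac{\HH_T(M)-Th^\star}{\sqrt T}\tod
\sum_{i}\int_0^1\chi_i(u)\Big\{dW_u(a_i)+W_u(b_i)\frac{du}u\Big\}
+\sum_{i<k}\kappa_{ik}\int_0^1\chi_i(u)\,d\Lambda^{ik}_u .
\end{equation}
\end{theorem}

Condition (f) places us in the convergent case of Corollary \ref{cor:iff}. Condition (g) is the usual regularity needed for a Laplace approximation. The dimensions $d_i$ may differ, so averages of several parametric models are allowed.

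The It\^o integral in \eqref{eq:second} is the sampling noise of the score at the minimizer that currently leads. The term in $b_i$ appears because the posterior targets the maximizer of $L$, which is generally not a critical point of $h$. The local times count the steps at which the posterior is split between two minimizers. In particular, the sum of the posterior variances in (a), which acts as a logarithmic penalty in the heuristics of Shao et al.\ (2019), is of order $\sqrt T$ when $m\ge2$.

\begin{corollary}\label{cor:clt}
Under the conditions of Theorem \ref{thm:second}, suppose that $m=1$ for both models. Let $a$ and $b$ be the functions $a_1$ and $b_1$ of $M_2$ minus those of $M_1$. Then
\[
\sqrt T\Big\{\frac{\HH_T(M_2)-\HH_T(M_1)}T-(h_2^\star-h_1^\star)\Big\}\tod\N(0,\omega^2),
\qquad\omega^2=\Var_\star(a+b)+\Var_\star(b).
\]
\end{corollary}

To estimate $\omega$, replace the minimizers by consistent estimators and the expectations by sample means. The resulting $\hat\omega$ is consistent by the uniform law of large numbers. If $\omega>0$ and $z$ is the Normal quantile of order $1-\alpha/2$, then
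\[
\{\HH_T(M_2)-\HH_T(M_1)\}/T\ \pm\ z\,\hat\omega/\sqrt T
\]
is a confidence interval for $h_2^\star-h_1^\star$ of asymptotic level $1-\alpha$. The direct analog of the variance of Vuong (1989) would be $\Var_\star(a)$, which is generally incorrect here.

\subsection{Illustration with Normal models}

\paragraph{Nested misspecified models.} Let $\Sigma=\mathrm{diag}(1,2)$ and $p_\star=\N((1,-2)^\top,\Sigma)$. Compare $M_1:\N(0,\Sigma)$ with $M_2:\N((\theta,\theta)^\top,\Sigma)$, under a Normal prior. Then $\theta^\star=0$, $J=3/2$ and $h'(0)=-1$. Hence $a=0$ and $b(y)=-\frac23(y_{(1)}+y_{(2)}/2)$, and the H-factor divided by $\sqrt T$ converges to $\N(0,4/3)$. Each model is selected with limiting probability $1/2$. The Bayes factor selects the smaller model with probability tending to one.

\paragraph{Two symmetric minimizers.} Let $p_\star=\N(0,1)$, and let $M$ be $\N(\theta,1)$ with $\theta\in\{1,-1\}$. Then $a_{1,2}(y)=y^2\mp2y-1$, $h^\star=0$, $\ell_1-\ell_2=2y$ and $\kappa_{12}=-4$. Put $B_u=W_u(y)$, whose local time at zero is $2\Lambda^{12}$. By Tanaka's formula, the limit in \eqref{eq:second} is
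\[
W_1(y^2)-2\int_0^1\operatorname{sign}(B_u)\,dB_u-4\Lambda_1^{12}=W_1(y^2)-2|B_1| .
\]
The two terms on the right are independent. The limit is not Normal, and its mean is negative.

\section{Discussion}\label{sec:disc}

The H-score learns parameters with the logarithmic score and evaluates predictions with another rule. Our results describe the effect of this mismatch. At order $T$, it matters exactly when the Hyv\"arinen score separates parameters that the logarithmic score cannot. At order $\sqrt T$, it produces the terms $b_i$, even when the minimizer is unique.

Some cases are not settled here. When both $h_1$ and $h_2$ vary over their minimizers, we only show that the set of almost sure limit points of the rescaled H-factor contains $[\delta^-,\delta^+]$ and lies in $[h_2^--h_1^+,\,h_2^+-h_1^-]$. These intervals coincide when either function is constant there. Theorem \ref{thm:second} does not cover a continuum of minimizers. For two well-specified regular models, the variance in Corollary \ref{cor:clt} vanishes and the comparison takes place at a finer scale, which we do not study. Dependent observations would need a separate treatment.

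\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. \emph{Ann. Math. Statist.} 37, 51--58.
\item Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.
\item Borodin, A. N. and Ibragimov, I. A. (1995). Limit theorems for functionals of random walks. \emph{Proc. Steklov Inst. Math.} 195.
\item Choi, J., Spencer, N. A. and Dey, D. K. (2026). Robust Bayesian predictive model selection using Bregman divergence. arXiv:2606.10409.
\item Dawid, A. P. and Musio, M. (2015). Bayesian model selection based on proper scoring rules. \emph{Bayesian Anal.} 10, 479--499.
\item de Rooij, S., van Erven, T., Gr\"unwald, P. and Koolen, W. (2014). Follow the leader if you can, hedge if you must. \emph{J. Mach. Learn. Res.} 15, 1281--1316.
\item Gr\"unwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. \emph{Bayesian Anal.} 12, 1069--1103.
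\item Huggins, J. H. and Miller, J. W. (2023). Reproducible model selection using bagged posteriors. \emph{Bayesian Anal.} 18, 79--104.
\item Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 695--709.
\item Jewson, J. and Rossell, D. (2022). General Bayesian loss function selection and the use of improper models. \emph{J. R. Stat. Soc. B} 84, 1640--1665.
\item Kepplinger, D., Vidyashankar, A. N. and Dey, D. K. (2027). Uniform inference for Bayesian prediction and model comparison. arXiv:2612.44090.
\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\item Kuelbs, J. (1973). The invariance principle for Banach space valued random variables. \emph{J. Multivariate Anal.} 3, 161--172.
\item Mildner, T. (2026). Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214.
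\item Rudin, W. (1991). \emph{Functional Analysis}, 2nd ed. McGraw-Hill.
\item Shao, S., Jacob, P. E., Ding, J. and Tarokh, V. (2019). Bayesian model comparison with the Hyv\"arinen score: computation and consistency. \emph{J. Amer. Statist. Assoc.} 114, 1826--1837. arXiv:1711.00136.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Vuong, Q. H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. \emph{Econometrica} 57, 307--333.
\item Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} 20, 595--601.
\item West, K. D. (1996). Asymptotic inference about predictive ability. \emph{Econometrica} 64, 1067--1084.
\item Yang, Z. and Zhu, T. (2018). Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. \emph{Proc. Natl. Acad. Sci. USA} 115, 1854--1859.
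\end{list}}

\bigskip
\begin{center}{\Large\bf Supplement}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

Throughout, $\pi_t=\Pi_t(\cdot\,|\,K)$ for $t\ge0$, and $\bar G=\sup_KG_\theta$. The constants $c$ and $C$ may change from line to line.

\section{Almost sure behavior of the H-score}

We use two elementary facts about an integrable function $g\ge0$.
\begin{enumerate}[label=(F\arabic*)]
\item If $0\le\epsilon_t\le1$ are random and $\sum_{t\le T}\epsilon_t=o(T)$ a.s., then $\sum_{t\le T}\epsilon_tg(Y_t)=o(T)$ a.s.
\item If $F_t$ is a random function determined by $Y_{1:t-1}$, and $|F_t|\le g$, then $\sum_{t\le T}\{F_t(Y_t)-\int F_t\,p_\star\}=o(T)$ a.s.
\end{enumerate}
Both follow by splitting according to whether $g\le C$, and letting $C\to\infty$. The unbounded part is controlled by the strong law. In (F2), the bounded part is a martingale with bounded increments.

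Under (b), $L$ and $h$ are continuous on $K$, and $t^{-1}\sum_{n\le t}\ell_\theta(Y_n)\to L(\theta)$ uniformly on $K$, almost surely. Since open subsets of $K$ have positive mass,
\begin{equation}\label{eq:marg}
\log\int_K\prod_{n\le t}p_\theta(Y_n)\,\Pi(d\theta)=tL^\star+o(t)\quad\text{a.s.}
\end{equation}
As in Berk (1966), it follows that $\pi_t(K\setminus V)\to0$ exponentially fast, almost surely, for every open $V\supseteq\TT^\star$. The bounds \eqref{eq:bounds} are then a consequence of the next lemma.

\begin{lemma}\label{lem:rep}
Under (a)--(c), $\HH_T(M)=\sum_{t\le T}\pi_{t-1}[h]+o(T)$ almost surely.
\end{lemma}

\begin{proof}
Write $\Pi_t=(1-\epsilon_t)\pi_t+\epsilon_t\pi_t'$, with $\pi_t'$ carried by $\TT\setminus K$. The variance of $s$ under this mixture is
\[
(1-\epsilon_t)\V_{\pi_t}[s]+\epsilon_t\V_{\pi_t'}[s]+\epsilon_t(1-\epsilon_t)\|\pi_t[s]-\pi_t'[s]\|^2 .
\]
Therefore
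\begin{equation}\label{eq:local}
\Big|\HH_T(M)-\sum_{t\le T}\Psi(\pi_t,Y_t)\Big|\le3R_T+3\sum_{t\le T}\epsilon_t\bar G(Y_t),
\qquad\sum_{t\le T}\epsilon_t\le R_T .
\end{equation}
By (c) and (F1), this error is $o(T)$.

Define the mixability gap $q(\pi,y)=\log\pi[e^{\ell(y)}]-\pi[\ell(y)]$, and let $\bar q(\pi)=\E q(\pi,Y)$. We have $0\le q\le2\sup_K|\ell_\theta|$, and Bayes' formula gives $q(\pi_{t-1},Y_t)=\mathrm{KL}(\pi_{t-1}\|\pi_t)$. The terms $\log\pi_{t-1}[e^{\ell(Y_t)}]$ telescope, and their sum is $TL^\star+o(T)$ by \eqref{eq:marg}. By (F2) and concentration on $\TT^\star$,
\[
\sum_{t\le T}\pi_{t-1}[\ell(Y_t)]=\sum_{t\le T}\pi_{t-1}[L]+o(T)=TL^\star+o(T).
\]
Subtracting, and using (F2) again, we obtain almost surely
\begin{equation}\label{eq:gap}
\sum_{t\le T}\mathrm{KL}(\pi_{t-1}\|\pi_t)=o(T),\qquad\sum_{t\le T}\bar q(\pi_{t-1})=o(T).
\end{equation}

By the Pinsker and Cauchy--Schwarz inequalities, $\sum_{t\le T}\|\pi_t-\pi_{t-1}\|_{\rm TV}=o(T)$. For probability measures on $K$ we have $|\Psi(\pi,y)-\Psi(\pi',y)|\le C\bar G(y)\|\pi-\pi'\|_{\rm TV}$. Hence (F1) and (F2) give
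\[
\sum_{t\le T}\Psi(\pi_t,Y_t)=\sum_{t\le T}\{\pi_{t-1}[h]+\bar V(\pi_{t-1})\}+o(T),
\qquad\bar V(\pi)=\E\V_\pi[s(Y)] .
\]

The functions $\bar q$ and $\bar V$ are weakly continuous on the compact set of probability measures on $K$. Suppose that $\bar q(\pi)=0$. By the equality case of Jensen's inequality, for almost every $y$, the function $\theta\mapsto\ell_\theta(y)$ is constant on the support of $\pi$. By continuity in $y$, all points of that support have the same density, so $\bar V(\pi)=0$. Compactness now gives, for each $\epsilon>0$, a constant $C_\epsilon$ such that $\bar V\le\epsilon+C_\epsilon\bar q$. By \eqref{eq:gap}, $\sum_{t\le T}\bar V(\pi_{t-1})=o(T)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:wald}]
Fix a large $q_0$ and write $t=kn+q$ with $q_0\le q<q_0+n$. Split the data into $k$ blocks of length $n$ and a final block of length $q$. The integral $\int_{\TT\setminus K}G_\theta(Y_t)\prod_{r\le t}p_\theta(Y_r)\,\Pi(d\theta)$ is at most the product of the $k$ block suprema, times the corresponding integral for the final block. By the strong law, the logarithm of the product is eventually at most $t(L^\star-c)$, for some $c>0$. By the Borel--Cantelli lemma, $\log^+$ of the final factor is $o(t)$. In view of \eqref{eq:marg}, the terms of $R_T$ decay exponentially.
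\end{proof}

\section{Proof of Theorem \ref{thm:first}(i)--(iii) and Corollary \ref{cor:iff}}

We use three published results.
\begin{enumerate}[label=(R\arabic*)]
\item If a centered random element of a separable Banach space satisfies the central limit theorem, its rescaled partial sum process converges in distribution, for the uniform norm, to a Brownian motion in that space (Kuelbs, 1973).
\item A Gaussian process with continuous paths on a compact metric space has almost surely a unique maximizer, provided its increments between distinct points have positive variance (Kim and Pollard, 1990, Lemma 2.6).
\item The support of a centered Gaussian measure on a separable Banach space is the closure of its Cameron--Martin space (Bogachev, 1998, Theorem 3.6.1).
\end{enumerate}

\paragraph{Step 1: uniqueness of the maximizer.} By Scheff\'e's lemma, $\theta\mapsto p_\theta$ is continuous on $K$ for the Hellinger distance $d_H$, where $d_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Since $K$ is compact, any continuous function of $\theta$ that depends only on $p_\theta$ is continuous for $d_H$. We may therefore replace $K$ by its image under this map, and the prior by its image measure. Conditions (b), (d) and (e) are preserved, and distinct parameters now have distinct densities. A ratio of distinct densities is not constant, so $\Var_\star(\ell_\theta-\ell_{\theta'})>0$ for $\theta\ne\theta'$. By (R2), $\vartheta_u$ is almost surely unique for each $u>0$. By Fubini's theorem, almost surely it is unique for almost every $u$.

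\paragraph{Step 2: the limit law.} For $x\in C(K)$, let $\mu_t^x$ be the probability measure on $K$ proportional to
\[
\exp\big\{\sqrt t\,x(\theta)-t(L^\star-L(\theta))\big\}\,\Pi(d\theta).
\]
Then $\pi_t=\mu_t^x$ for $x(\theta)=S_t(\ell_\theta)/\sqrt t$. We claim that if $x_t\to x$ uniformly, and $x$ has a unique maximizer $\theta_x$ on $\TT^\star$, then $\mu_t^{x_t}$ converges weakly to the point mass at $\theta_x$.

Let $V$ be an open neighborhood of $\theta_x$. By compactness, there is $\epsilon>0$ such that every $\theta\in K\setminus V$ satisfies $x(\theta)\le x(\theta_x)-4\epsilon$ or $L^\star-L(\theta)\ge\epsilon$. For large $t$, the unnormalized mass of $K\setminus V$ is thus at most $\Pi(K)\exp\{\sqrt t(x(\theta_x)-3\epsilon)\}$. On the other hand, by (e), the set
\[
\{x>x(\theta_x)-\epsilon/2\}\cap\{L^\star-L\le\epsilon/\sqrt t\}
\]
has prior mass $e^{-o(\sqrt t)}$. Its unnormalized mass is therefore at least $\exp\{\sqrt t(x(\theta_x)-2\epsilon)-o(\sqrt t)\}$. The claim follows.

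Condition (d) for both models gives the central limit theorem in $C(K_1)\times C(K_2)$, by tightness and finite-dimensional convergence. By (R1) and Skorokhod's representation, we may suppose that $S_{\lfloor uT\rfloor}(\ell_{j,\theta})/\sqrt T\to W_u(\ell_{j,\theta})$ almost surely, uniformly in $u$, $\theta$ and $j$. The claim and dominated convergence give, for both models,
\[
\frac1T\sum_{t\le T}\pi_{t-1}[h]=\int_0^1\pi_{\lfloor uT\rfloor}[h]\,du\longrightarrow\int_0^1h(\vartheta_u)\,du .
\]
With Lemma \ref{lem:rep}, this proves (i).

\paragraph{Step 3: the support.} View $W_u$ as an element of $C(K_1)\times C(K_2)$. By (R3), the support $E$ of $W_1$ is the closure of the linear space of functions
\[
x_g(\theta)=\Cov_\star(g,\ell_\theta),\qquad g\in L^2(p_\star).
\]
Let $E_0$ consist of those $x\in E$ whose two components have unique maximizers $\theta_{1,x}\in\TT_1^\star$ and $\theta_{2,x}\in\TT_2^\star$. This set has probability one, so it is dense in $E$. Let $f(x)$ denote either $h_j(\theta_{j,x})$ or $h_2(\theta_{2,x})-h_1(\theta_{1,x})$. By compactness of the sets $\TT_j^\star$, the function $f$ is continuous on $E_0$. Its infimum $f^-$ and supremum $f^+$ on $E_0$ are therefore the essential bounds of $f(W_1)$. Also $\int_0^1f(W_u)\,du\in[f^-,f^+]$ almost surely.

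Conversely, take $x,x'\in E_0$, $\lambda\in[0,1]$ and $\epsilon>0$. Choose a continuous piecewise linear path in $E$, starting at $0$, that equals $x$ for a duration at least $\lambda-\epsilon$ and equals $x'$ for a duration at least $1-\lambda-\epsilon$. It is a uniform limit of Cameron--Martin paths of $W$. By (R3), $W$ stays in any given uniform neighborhood of it with positive probability. Hence $\int_0^1f(W_u)\,du$ is within $C\epsilon$ of $\lambda f(x)+(1-\lambda)f(x')$ with positive probability. The support of this integral is therefore $[f^-,f^+]$.

\paragraph{Step 4: every minimizer contributes.} We show that $f^\pm=h^\pm$ when $f(x)=h(\theta_x)$ for a single model. Fix $\theta_0\in\TT^\star$. Let $D_n=\{p_{\theta_0}\le np_\star\}$ and $g=\one_{D_n}p_{\theta_0}/p_\star$, which is bounded. For $\theta\in\TT^\star$ we have $\E(\ell_\theta-\ell_{\theta_0})=0$. The inequality $\log z\le2(\sqrt z-1)$ then gives
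\[
x_g(\theta)-x_g(\theta_0)=\int_{D_n}p_{\theta_0}\log\frac{p_\theta}{p_{\theta_0}}
\le-d_H^2(p_\theta,p_{\theta_0})+2\int_{D_n^c}p_{\theta_0}.
\]
Choose $x\in E_0$ within $1/n$ of $x_g$. Since $x(\theta_x)\ge x(\theta_0)$,
\[
d_H^2(p_{\theta_x},p_{\theta_0})\le\frac2n+2\int_{D_n^c}p_{\theta_0}.
\]
The right side tends to zero because $p_\star>0$. So $h(\theta_0)$ is in the closure of $f(E_0)$. As $\theta_0$ was arbitrary, $f^\pm=h^\pm$.

\paragraph{Step 5: almost sure limit points.} Let $Z_T$ be $T^{-1}\sum_{t\le T}\pi_{t-1}[h]$ for one model, or the difference of these averages for the two models. It is a bounded sequence. A finite permutation of the data changes only finitely many posteriors, so it changes $Z_T$ by $O(1/T)$.

Let $I$ be an open interval that meets the support of the limit law of $Z_T$. Then
\[
\PP(Z_T\in I\text{ infinitely often})\ge\liminf_T\PP(Z_T\in I)>0 .
\]
The event that $Z_T$ has a limit point in the closure of $I$ thus has positive probability. It is exchangeable, so it has probability one by the Hewitt--Savage law. Letting $I$ range over intervals with rational endpoints, we see that almost surely every point of the support is a limit point. Together with Lemma \ref{lem:rep} and \eqref{eq:bounds}, this proves (ii) and (iii). \qed

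\begin{proof}[Proof of Corollary \ref{cor:iff}]
The first assertion follows from \eqref{eq:bounds}. If $Z_T$ converges in probability, it converges almost surely along a subsequence, and its limit is constant by the Hewitt--Savage law. So convergence in probability holds exactly when the support of the limit law is a single point. The remaining assertions follow from Theorem \ref{thm:first} and the portmanteau theorem.
\end{proof}

\section{Local time of a perturbed random walk}

Let $\varphi(x)=\log(1+e^x)$. Then $0<\varphi'<1$, $0<\varphi''\le1/4$ and $|\varphi'''|\le\varphi''$. In particular, $\varphi''(x+v)\ge e^{-|v|}\varphi''(x)$.

\begin{lemma}\label{lem:lt}
Let $\xi$ be a function with $\E\xi=0$, $\gamma^2=\E\xi^2\in(0,\infty)$, and $\E e^{\mathrm i\omega\xi}\ne1$ for all $\omega\ne0$. Let $X_0$ be constant and
\[
X_t=X_{t-1}+\xi(Y_t)+\mu_t+\beta_t,
\]
where $\mu_t$ and $\beta_t$ are functions of $Y_{1:t}$, $\E[\mu_t\,|\,Y_{1:t-1}]=0$, and
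\begin{equation}\label{eq:pert}
\sum_tt^{-1/4}\big(\E[\mu_t^2\,|\,Y_{1:t-1}]+|\beta_t|\big)<\infty\quad\text{a.s.}
\end{equation}
Let $(\nu_y)$ be a kernel of finite measures on $\R$, with $c_\nu=\E\nu_Y(\R)<\infty$. Define
\[
\Lambda_T(u)=\frac2{\gamma^2\sqrt T}\Big\{S_{\lfloor uT\rfloor}(\xi)^+-\sum_{t\le uT}\one\{S_{t-1}(\xi)>0\}\,\xi(Y_t)\Big\}.
\]
Then, for each $u\in[0,1]$,
\[
\frac1{\sqrt T}\sum_{t\le uT}\int\varphi''(X_{t-1}+z)\,\nu_{Y_t}(dz)-c_\nu\Lambda_T(u)\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
By rescaling, it suffices to treat $u=1$. Write $\Lambda_T=\Lambda_T(1)$ and $\xi_t=\xi(Y_t)$.

Set $\mu_t=0$ as soon as $\sum_{n\le t}n^{-1/4}\E[\mu_n^2\,|\,Y_{1:n-1}]>C$, which is a predictable event. Set $\beta_t=0$ as soon as $\sum_{n\le t}n^{-1/4}|\beta_n|>C$. By \eqref{eq:pert}, for large $C$ this leaves $X$ unchanged with probability close to one. We may thus assume that
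\[
\sum_{t\le T}\E(\mu_t^2+|\beta_t|)\le CT^{1/4},\quad\text{so that}\quad\E|X_T-S_T(\xi)|\le CT^{1/4}.
\]

\emph{A discrete Tanaka formula.} Fix $z$, and put $x_t=X_{t-1}+z$ and
\[
B_t=\varphi(x_t+\xi_t)-\varphi(x_t)-\varphi'(x_t)\xi_t=\int_0^{\xi_t}(\xi_t-v)\,\varphi''(x_t+v)\,dv .
\]
Since $\varphi$ is convex with $\varphi''\le1/4$, we have $2\{\varphi'(x_t+\xi_t)-\varphi'(x_t)\}^2\le B_t\le\xi_t^2/8$. Taylor's formula gives
\[
\varphi(x_{t+1})-\varphi(x_t)=\varphi'(x_t)(\xi_t+\mu_t)+B_t+\{\varphi'(x_t+\xi_t)-\varphi'(x_t)\}\mu_t+O(\mu_t^2+|\beta_t|).
\]
Let $b_T=\E\sum_{t\le T}B_t<\infty$. Summing over $t$ and applying the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:tanaka}
\sum_{t\le T}B_t=\varphi(X_T+z)-\varphi(X_0+z)-\sum_{t\le T}\varphi'(x_t)\xi_t+\mathcal E_T,
\end{equation}
where $\E|\mathcal E_T|\le CT^{1/4}+CT^{1/8}b_T^{1/2}$ and $C$ does not depend on $z$. Take expectations, and use that $\varphi$ is $1$-Lipschitz. This gives $b_T\le C\sqrt T+CT^{1/8}b_T^{1/2}$. Hence $b_T\le C\sqrt T$ uniformly in $z$, and $\E|\mathcal E_T|=O(T^{3/8})$.

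Let $\zeta(v)=\E(\xi-v)^+$ for $v>0$ and $\zeta(v)=\E(v-\xi)^+$ for $v<0$. Then $\int\zeta=\gamma^2/2$, and the conditional mean of $B_t$ given the past is $\int\varphi''(x_t+v)\zeta(v)\,dv$. Define
\[
N_T(z)=T^{-1/2}\sum_{t\le T}\varphi''(X_{t-1}+z).
\]
The bound on $b_T$, together with $N_T(z+v)\ge e^{-|v|}N_T(z)$, shows that
\begin{equation}\label{eq:occ}
\sup_{T,z}\E N_T(z)<\infty .
\end{equation}

\emph{Averaging over the current observation.} Let $\bar\nu=\E\nu_Y$. We claim that
\begin{equation}\label{eq:avg}
\frac1{\sqrt T}\sum_{t\le T}\int\varphi''(X_{t-1}+z)\,\nu_{Y_t}(dz)-\int N_T(z)\,\bar\nu(dz)\to0\quad\text{in }L^1 .
\end{equation}
The left side is a sum of martingale differences. Split $\nu_y$ according to whether its mass is at most $A$. By \eqref{eq:occ}, the first part has variance $O(A/\sqrt T)$. The second part has $L^1$ norm at most $C\,\E[\nu_Y(\R)\one\{\nu_Y(\R)>A\}]$. Letting $T\to\infty$ and then $A\to\infty$ proves \eqref{eq:avg}.

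The sum of the $B_t$ has the form in \eqref{eq:avg}, with a kernel of mass $\xi(y)^2/2$. Moreover, $\varphi'(x_t)-\one\{S_{t-1}(\xi)>0\}\to0$ in probability, by the central limit theorem and the bound on $X_t-S_t(\xi)$. Hence $\varphi'(x_t)$ can be replaced by this indicator in \eqref{eq:tanaka}, at a cost $o(\sqrt T)$ in $L^2$. Since also $|\varphi(x)-x^+|\le\log2$, we conclude that, for each $z$,
\begin{equation}\label{eq:conv}
\int\{N_T(z+v)-\Lambda_T\}\,\zeta(v)\,dv\to0\quad\text{in }L^1 .
\end{equation}

\emph{Deconvolution.} By \eqref{eq:occ}, $\sup_{T,v}\E|N_T(v)-\Lambda_T|<\infty$. The functions $f\in L^1(\R)$ such that $\E\big|\int\{N_T(v)-\Lambda_T\}f(v)\,dv\big|\to0$ therefore form a closed linear subspace. By \eqref{eq:conv}, it contains every translate of $\zeta$. The Fourier transform of $\zeta$ equals $(1-\E e^{\mathrm i\omega\xi})/\omega^2$ for $\omega\ne0$ and $\gamma^2/2$ at zero, so it never vanishes. Wiener's Tauberian theorem states that the translates of such a function span a dense subspace of $L^1(\R)$ (Rudin, 1991, Theorem 9.5). Our subspace is thus all of $L^1(\R)$.

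For $f=\epsilon^{-1}\one_{[z,z+\epsilon]}$ we have $|\int N_Tf-N_T(z)|\le(e^\epsilon-1)N_T(z)$. Letting $\epsilon\downarrow0$ gives $N_T(z)-\Lambda_T\to0$ in $L^1$, for each $z$. Integrating against $\bar\nu$ by dominated convergence, and using \eqref{eq:avg}, completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:second} and Corollary \ref{cor:clt}}

\paragraph{Step 1: localization.} Take small disjoint closed balls $U_i$ centered at the $\theta_i$. Almost surely, $\bar G(Y_t)=o(\sqrt t)$ and $\pi_t(K\setminus\bigcup_iU_i)$ decays exponentially. So $R_T$ stays bounded when $K$ is replaced by $\bigcup_iU_i$, and we make this replacement. By \eqref{eq:local}, almost surely,
\[
\HH_T(M)=\sum_{t\le T}\Psi(\pi_t,Y_t)+o(\sqrt T).
\]
We may assume $g\ge1$. Put $\rho_{t,i}=\Pi_t(\cdot\,|\,U_i)$ and
\[
r_{t,i}=\log\int_{U_i}\prod_{n\le t}\frac{p_\theta(Y_n)}{p_{\theta_i}(Y_n)}\,\Pi(d\theta),\qquad
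X_{t,i}=S_t(\ell_i)+r_{t,i},\qquad w_i(x)=\frac{e^{x_i}}{\sum_le^{x_l}} .
\]
Since $\E\ell_i=L^\star$ for every $i$, we have $\pi_t=\sum_iw_i(X_t)\rho_{t,i}$. Let $e_{t,i}=r_{t,i}-r_{t-1,i}$.

\paragraph{Step 2: estimates near one minimizer.} Fix $i$, drop it from $\rho,r,e,J,d$, and take $\theta_i$ as the origin. Write $\dot\ell=\nabla_\theta\ell_{\theta_i}$, which has mean zero, and $v_t=\rho_t[\|\theta\|^2]$. We claim that, almost surely,
\begin{equation}\label{eq:laplace}
r_t=O(\log t),\quad v_t=O\Big(\frac{\log t}t\Big),\quad
\rho_t[\theta]=\frac{J^{-1}S_{t-1}(\dot\ell)}t+o(t^{-1/2}),\quad e_t\to0 .
\end{equation}
This is trivial if $d=0$. Otherwise, Taylor's formula and the law of the iterated logarithm give, uniformly on $U_i$,
\[
\sum_{n\le t}(\ell_\theta-\ell_i)(Y_n)=\theta^\top S_t(\dot\ell)-\frac t2\theta^\top J\theta
+O\big(\sqrt{t\log\log t}\,\|\theta\|^2+t\|\theta\|^3\big),
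\]
with $S_t(\dot\ell)=O(\sqrt{t\log\log t})$. For large $t$ the implied constants are deterministic. If $U_i$ is small, the sum is therefore at most $\theta^\top S_t(\dot\ell)-ct\|\theta\|^2$, so $r_t\le C\log\log t$. Integrating over $\|\theta\|\le1/t$ gives $e^{r_t}\ge ct^{-d}$.

For a large constant $A$, it follows that the region $\|\theta\|^2>A\log t/t$ has $\rho_t$-mass $O(t^{-2})$. The same is true for the law $\N(J^{-1}S_t(\dot\ell)/t,\,(tJ)^{-1})$. On the complementary region, the Taylor remainder tends to zero and the prior density is asymptotically constant. So the ratio of the density of $\rho_t$ to this Normal density tends to one uniformly there. This gives the bound on $v_t$, and also $\rho_t[\theta]=J^{-1}S_t(\dot\ell)/t+o(t^{-1/2})$. We may replace $S_t$ by $S_{t-1}$, because $\dot\ell(Y_t)=o(\sqrt t)$.

Finally, let $D_\theta=(\ell_\theta-\ell_i)(Y_t)$. Then $e_t=\log\rho_{t-1}[e^D]=-\log\rho_t[e^{-D}]$, and Jensen's inequality gives $\rho_{t-1}[D]\le e_t\le\rho_t[D]$. Hence $|e_t|\le Cg(Y_t)\sqrt{v_{t-1}+v_t}$. This tends to zero because $g(Y_t)=o(t^{1/(2+\eta)})$, and \eqref{eq:laplace} is proved.

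\paragraph{Step 3: Lemma \ref{lem:lt} applies to each $X_{t,i}-X_{t,k}$.} With the notation of Step 2, write $e_t=\mu_t+\beta_t$, where
\[
\mu_t=\rho_{t-1}[D-L+L^\star],\qquad
\beta_t=\mathrm{KL}(\rho_{t-1}\|\rho_t)-\rho_{t-1}[L^\star-L].
\]
The $\mu_t$ are martingale differences with conditional variances at most $Cv_{t-1}$. By martingale convergence and Kronecker's lemma, $\sum_{t\le T}\mu_t=o(T^{1/8})$ almost surely. Also $0\le\rho_{t-1}[L^\star-L]\le Cv_{t-1}$. The Kullback--Leibler terms are nonnegative, so
\[
\sum_{t\le T}|\beta_t|\le r_T-r_0-\sum_{t\le T}\mu_t+2C\sum_{t\le T}v_{t-1}=O(T^{1/8})\quad\text{a.s.}
\]
Summation by parts gives \eqref{eq:pert} for each index, and hence for differences.

The function $\xi_{ik}=\ell_i-\ell_k$ is centered, square integrable, continuous and not constant. If $\E e^{\mathrm i\omega\xi_{ik}}=1$ for some $\omega\ne0$, it would take values in a lattice. This is impossible, because $\mathbb Y$ is connected and $p_\star>0$. So the lemma applies.

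Let $I_t$ be the smallest index that maximizes $S_t(\ell_i)$. By the central limit theorem and $r_{t,i}=O(\log t)$, both $w_i(X_t)$ and $w_i(X_{t-1})$ differ from $\one\{I_{t-1}=i\}$ by terms that tend to zero in probability. These terms are bounded, so they also tend to zero in $L^2$.

\paragraph{Step 4: expansion of the score.} Decomposing the variance of a mixture gives
\[
\Psi(\pi_t,Y_t)=\sum_iw_i(X_t)\Psi(\rho_{t,i},Y_t)
+\sum_{i<k}(w_iw_k)(X_t)\,\big\|\rho_{t,i}[s(Y_t)]-\rho_{t,k}[s(Y_t)]\big\|^2 .
\]
Write $\dot a_i=\nabla_\theta H_{\theta_i}$. By Taylor's formula and \eqref{eq:laplace}, almost surely,
\[
\Psi(\rho_{t,i},Y_t)=a_i(Y_t)+\dot a_i(Y_t)^\top J_i^{-1}S_{t-1}(\dot\ell_i)/t+g(Y_t)^2\,o(t^{-1/2}).
\]
By the strong law and summation by parts, the remainders sum to $o(\sqrt T)$.

Consider the middle term. It has $L^2$ norm $O(t^{-1/2})$, by independence of $Y_t$ and the past. By the Cauchy--Schwarz inequality, its weight $w_i(X_t)$ can be replaced by $\one\{I_{t-1}=i\}$, at a total cost $o(\sqrt T)$ in $L^1$. Replacing $\dot a_i(Y_t)$ by its mean $\nabla h(\theta_i)$ then costs a martingale of variance $O(\log T)$. What remains is $\one\{I_{t-1}=i\}S_{t-1}(b_i)/t$.

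For the other terms we use two identities, valid for all $x,z,a\in\R^m$:
\begin{align*}
\sum_i\{w_i(x+z)-w_i(x)\}a_i&=\sum_{i<k}(z_i-z_k)(a_i-a_k)\int_0^1(w_iw_k)(x+\lambda z)\,d\lambda,\\
(w_iw_k)(x)&=\varphi''(x_i-x_k)\,\{w_i(x)+w_k(x)\}^2 .
\end{align*}
Let $\boldsymbol\ell=(\ell_1,\dots,\ell_m)$. The weights are invariant under common shifts, so $w_i(X_t)=w_i(X_{t-1}+\boldsymbol\ell(Y_t)+e_t)$. Now delete $e_t$, and replace $\rho_{t,i}[s]$ by $s_i$. We have $e_t\to0$ and $v_t\to0$, and $\log(w_iw_k)$ is Lipschitz. By the two identities, the error at time $t$ is therefore at most
\[
o(1)\sum_{i<k}g(Y_t)^2\,\varphi''\big(X_{t-1,i}-X_{t-1,k}+\xi_{ik}(Y_t)\big),
\]
where $o(1)$ holds almost surely. By Lemma \ref{lem:lt}, these errors sum to $o_P(\sqrt T)$.

Next, apply the first identity with $x=X_{t-1}$ and $z=\boldsymbol\ell(Y_t)$. In the martingale $\sum_{t,i}w_i(X_{t-1})\{a_i(Y_t)-h^\star\}$, replace the weights by indicators, at a cost $o(\sqrt T)$ in $L^2$. We arrive at
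\begin{multline}\label{eq:expansion}
\HH_T(M)-Th^\star=\sum_{t\le T}\sum_i\one\{I_{t-1}=i\}\Big\{a_i(Y_t)-h^\star+\frac{S_{t-1}(b_i)}t\Big\}\\
+\sum_{i<k}\sum_{t\le T}F_{ik}(X_{t-1},Y_t)+o_P(\sqrt T),
\end{multline}
where
\[
F_{ik}(x,y)=[\xi_{ik}(a_i-a_k)](y)\int_0^1(w_iw_k)(x+\lambda\boldsymbol\ell(y))\,d\lambda
+\|s_i-s_k\|^2(y)\,(w_iw_k)(x+\boldsymbol\ell(y)).
\]

\paragraph{Step 5: the Brownian integrals.} Let $W^T_u=S_{\lfloor uT\rfloor}/\sqrt T$, evaluated at the finitely many functions $\ell_i,a_i,b_i$ of both models. By Donsker's theorem, $W^T\to W$ in distribution.

Consider a sum $T^{-1/2}\sum_{t\le uT}\chi(W^T_{(t-1)/T})\{f(Y_t)-\E f\}$. Here $f$ is a linear combination of the functions above, and $\chi$ is the indicator of a set whose boundary has probability zero under each $W_v$ with $v>0$. Such sums converge, jointly with $W^T$ and at finitely many values of $u$, to $\int_0^u\chi(W_v)\,dW_v(f)$. To see this, freeze the integrand on a time grid of mesh $1/n$, setting it to zero on the first interval. The frozen sums converge by the continuous mapping theorem. By the martingale isometry, the $L^2$ error vanishes as $T\to\infty$ and then $n\to\infty$.

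This handles the terms in $a_i$. By Tanaka's formula, it also shows that the process $\Lambda_T$ of Lemma \ref{lem:lt}, built from $\xi_{ik}$, converges to $\Lambda^{ik}$, jointly and in finite-dimensional distributions. The terms in $b_i$ converge by continuous mapping on the time interval $[\epsilon,1]$. After division by $\sqrt T$, their contribution from $[0,\epsilon]$ has $L^1$ norm $O(\sqrt\epsilon)$, as does that of the limit.

\paragraph{Step 6: the local times.} Fix $i<k$. Replacing $(w_i+w_k)^2$ by $1$ turns $F_{ik}(x,y)$ into $\int\varphi''(x_i-x_k+z)\,\nu_y(dz)$. Here $\nu_y$ is the signed measure that spreads the mass $[\xi_{ik}(a_i-a_k)](y)$ uniformly between $0$ and $\xi_{ik}(y)$, and puts the mass $\|s_i-s_k\|^2(y)$ at $\xi_{ik}(y)$. Its expected total mass is $\kappa_{ik}$.

Write $\nu_y=\nu_y^+-\nu_y^-$, according to the sign of the first mass. Let $m_T^\pm$ be the measure on $[0,1]$ that puts the mass $T^{-1/2}\int\varphi''(X_{t-1,i}-X_{t-1,k}+z)\,\nu^\pm_{Y_t}(dz)$ at $(t-1)/T$, for each $t\le T$. By Lemma \ref{lem:lt} and Step 5, $m_T^\pm$ converges in distribution to $c_{\nu^\pm}\,d\Lambda^{ik}$, for the weak topology and jointly with all previous quantities. As $c_{\nu^+}-c_{\nu^-}=\kappa_{ik}$, this finishes the proof when $m=2$.

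For $m\ge3$, define
\[
Q_u=\max\{W_u(\ell_i),W_u(\ell_k)\}-\max_{l\ne i,k}W_u(\ell_l),
\]
and define $Q^T_u$ likewise from $W^T$. Almost surely, $\max_{t\le T}(|r_{t,l}|+|\ell_l(Y_t)|)=o(\sqrt T)$ for every $l$. Fix $\epsilon>0$. The omitted factor $(w_i+w_k)^2$ lies in $[0,1]$, and it equals $\one\{Q^T_{(t-1)/T}>0\}+o(1)$ uniformly over the times with $|Q^T_{(t-1)/T}|>\epsilon$. Suppose that $d\Lambda^{ik}$ almost surely gives no mass to $\{u:Q_u=0\}$. Then weak convergence, followed by $\epsilon\downarrow0$, gives
\[
\frac1{\sqrt T}\sum_{t\le T}F_{ik}(X_{t-1},Y_t)\tod\kappa_{ik}\int_0^1\one\{Q_u>0\}\,d\Lambda^{ik}_u
=\kappa_{ik}\int_0^1\chi_i(u)\,d\Lambda_u^{ik},
\]
jointly with the other terms.

It remains to check this supposition. The measure $d\Lambda^{ik}$ has no atoms and is carried by $\{W_u(\xi_{ik})=0\}$. If also $Q_u=0$, then $(W_u(\xi_{ik}),W_u(\xi_{il}))=(0,0)$ for some third index $l$. A nondegenerate planar Brownian motion never returns to the origin, so it suffices to show that $(\xi_{ik},\xi_{il})$ has a nonsingular covariance matrix. Both functions are centered, so singularity would make $\ell_i,\ell_k,\ell_l$ collinear. One of the three densities would then equal $p^\lambda(p')^{1-\lambda}$ for some $\lambda\in(0,1)$, where $p\ne p'$ are the other two. This is impossible, since H\"older's inequality gives $\int p^\lambda(p')^{1-\lambda}<1$.

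Substituting Steps 5 and 6 into \eqref{eq:expansion} proves \eqref{eq:second}, jointly for the two models. \qed

\begin{proof}[Proof of Corollary \ref{cor:clt}]
By Theorem \ref{thm:second} and integration by parts, the limit is
\[
W_1(a)+\int_0^1W_u(b)\,\frac{du}u=\int_0^1dW_u(a)+\int_0^1\log(1/u)\,dW_u(b).
\]
This variable is centered and Normal. Since $\int_0^1\log(1/u)\,du=1$ and $\int_0^1\log^2(1/u)\,du=2$, its variance is $\Var_\star(a)+2\Cov_\star(a,b)+2\Var_\star(b)=\omega^2$.
\end{proof}

\end{document}
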